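# SHARP BOUNDS AND LISTING ALGORITHMS FOR GRAPH BISECTIONS WITH PRESCRIBED MARGINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The margin of a vertex in a bisection is its internal attraction minus its external attraction. Saab and Rao showed that a bisection whose margins are all very large is the unique optimal one. We ask how many bisections can exist when smaller margins are prescribed. Consider any edge-weighted graph on $n$ vertices in which no vertex has the same margin in all bisections, and let $z\ge 0$. We show that at most $2^{(n-1)/(1+z^2)-1}$ bisections have every margin at least $z$ standard deviations above its mean. Equality is attained whenever $n(1+z^2)/(n-1)$ is an even divisor of $n$. For rational input, a randomized algorithm lists these bisections in time equal to the bound times a polynomial. A companion bound for unbalanced partitions is obtained, with all its cases of equality. Under the randomized Strong Exponential Time Hypothesis, the exponent in the companion bound cannot be reduced by a constant factor as a running time, even for deciding whether one suitable bisection exists. Finally, for unit edge-weights, the existence of a bisection with all margins at least $d$ can be decided in randomized polynomial time when $d=\Omega(n/\sqrt{\log n})$. Under the randomized Exponential Time Hypothesis, this range cannot be enlarged by any unbounded factor.

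## 1. Preliminaries

Let $G(V,E)$ be an undirected, edge-weighted graph with $V=\{1,\dots,n\}$. Its *connection matrix* $C=(c_{ij})$ is real and symmetric with zero diagonal. Weights may have either sign unless we say otherwise. A *sign vector* $x\in\{-1,1\}^n$ assigns each vertex to one of two sides. If $\sum_i x_i=0$, the pair $\{x,-x\}$ is a *bisection*. Whenever bisections are discussed, $n$ is even and at least 4. The graph bisectioning problem (GB) asks for a bisection that cuts the least total weight.

**Margins :** Let $I_i$ and $E_i$ be the total weights joining vertex $i$ to its own side and to the other side. The *margin* of $i$ is

$$D_i(x)=I_i-E_i=x_i\sum_j c_{ij}x_j. \tag{1.1}$$

Given thresholds $\mathbf d=(d_1,\dots,d_n)$, a sign vector or a bisection is $\mathbf d$-*firm* if $D_i\ge d_i$ for all $i$. We write $d$-firm when all the thresholds equal $d$.

**The question :** Suppose the weights lie in $[0,M]$. Saab and Rao [1] proved that a $d$-firm bisection cannot be improved by exchanging $m\le 1+d/M$ vertices from each side. They also proved that it is the unique optimal bisection if $d>(n-4)M/4$. The same threshold appears in [2], where it is shown to be tight. Experiments in [1] indicate that margins of this size hardly ever occur. What remains of uniqueness when the margins are smaller? That is, how many firm bisections can one graph have, and how quickly can they all be found?

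The answer depends on the margins only through their standard scores. Let $z_i\ge0$ be the number of standard deviations by which $d_i$ exceeds the mean of $D_i$ over all bisections. We prove that there are at most $2^{\Phi-1}$ firm bisections, where

$$\Phi=\frac{n-1}{n}\sum_{i=1}^n\frac1{1+z_i^2}. \tag{1.2}$$

The bound is attained, and the firm bisections can be listed in time $2^\Phi$ times a polynomial.

**Earlier work :** For random graphs, the largest attainable margin is studied by Minzer, Sah, and Sawhney [3] and by Dandi, Gamarnik, and Zdeborová [4]. For worst-case graphs, the closest results known to us rest on guessing the sides of a random sample of vertices. Bilu, Daniely, Linial, and Saks [5] use this method to list the locally stable cuts of a dense graph. In the present setting it gives $n^{O(n^2M^2/d^2)}$ for both the count and the time. Balcan, Blum, and Vempala [6] use sampling to obtain lists of size independent of $n$ that approximate every clustering with a relative margin. Our bound counts the bisections themselves, has the exact constant in the exponent, and needs no assumption on the density or on the size of the weights.

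Two ideas in the proof are borrowed. One is to count solutions by showing that a randomized procedure outputs each of them often, as in Karger and Stein [7] and in Paturi, Pudlák, and Zane [8]. The other is Eldan's stochastic localization [9], used as a sampler with an approximate drift as in [10], and the related entropy identity of Guo, Shamai, and Verdú [11]. What we add is that margin constraints supply an explicit drift whose cost can be bounded sharply.

**Conventions :** In algorithmic statements the input is rational, and $O^*(\cdot)$ hides a polynomial in its length. To *list* a set means to output it by a randomized algorithm with failure probability at most $2^{-n}$. We write $e_i$ for the $i$-th unit vector, $\mathbf 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and $Z$ for a standard normal variable.

Section 2 analyzes a random walk that produces sign vectors. Section 3 derives the upper bounds and shows that they are attained. Section 4 gives algorithmic consequences, and Section 5 gives matching conditional lower bounds on the running time.

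## 2. A Random Walk on Sign Vectors

In this section we solve a geometric counting problem to which the graph problems will be reduced.

**Definition 2.1 :** Let $n\ge2$, and let $a_1,\dots,a_n\in\mathbf R^n$ satisfy $k_i=|a_i|^2\ge1$. Put $\Phi=\sum_i1/k_i$. A sign vector $x$ is *aligned* if

$$x_i\langle a_i,x\rangle\ge k_i\qquad\text{for all } i. \tag{2.1}$$

Informally, the linear form $\langle a_i,\cdot\rangle$ reveals $x_i$ as reliably, in the presence of noise, as $k_i$ separate copies of $x_i$ would.

**The walk :** Let $\epsilon\le1/n$ be a power of 2, and let $T$ be a positive integer. Start from $y=0$ and repeat the following $L=T/\epsilon^2$ times.

(1) For each $i$, compute by a fixed rule a multiple $b_i\in[-1,1]$ of $\epsilon$ that is within $\epsilon$ of $\tanh\langle a_i,y\rangle$.

(2) Draw independent signs $\xi_1,\dots,\xi_n$ with means $\epsilon b_1,\dots,\epsilon b_n$, and replace $y$ by $y+\epsilon\xi$.

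The output is the vector of signs of the final $y$, with zero counted as positive.

Let $Q$ be the law of the whole sequence of steps. For a sign vector $x$, let $P_x$ be the law under which all the signs are independent and each $\xi_i$ has mean $\epsilon x_i$. We denote relative entropy, in natural units, by $\mathrm{KL}$.

**Lemma 2.1 :** If $x$ is aligned, then

$$\mathrm{KL}(P_x\,\|\,Q)\le\frac{\Phi\ln2+2\epsilon Tn^2}{1-\epsilon^2}. \tag{2.2}$$

**Proof :** All expectations are under $P_x$. By (2.1) and the Cauchy–Schwarz inequality, $k_i\le n$. Fix $i$, and follow the quantity $u=x_i\langle a_i,y\rangle$. In one step it increases by $\eta=\epsilon x_i\langle a_i,\xi\rangle$, which is independent of the past. We have $|\eta|\le\epsilon n$ and

$$\mathbf E\eta\ge\epsilon^2k_i,\qquad \mathbf E\eta^2=\epsilon^2\big[(1-\epsilon^2)k_i+\epsilon^2\langle a_i,x\rangle^2\big]\le\epsilon^2k_i(1+\epsilon^2n).$$

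Let $\varphi(u)=\ln(1+e^{-2u})$ and $\tau=\tanh u$. Then $\varphi'=-(1-\tau)$, $\varphi''=1-\tau^2$, and $|\varphi'''|\le1$. Given the past, Taylor's theorem yields

$$\begin{aligned}\mathbf E\varphi(u+\eta)-\varphi(u)&\le-(1-\tau)\epsilon^2k_i+\tfrac12(1-\tau^2)\epsilon^2k_i+\tfrac12\epsilon^4nk_i+\tfrac13\epsilon^3nk_i\\&\le-\tfrac12\epsilon^2k_i(1-\tau)^2+\epsilon^3nk_i.\end{aligned}$$

Sum this over the $L$ steps. Since $\varphi(0)=\ln2$ and $\varphi\ge0$, we get

$$\frac{\epsilon^2}2\sum_{\text{steps}}\mathbf E(1-\tau)^2\le\frac{\ln2}{k_i}+\epsilon Tn.$$

Now $(1-\tau)^2=(x_i-\tanh\langle a_i,y\rangle)^2$, and replacing the hyperbolic tangent by $b_i$ changes this square by at most $4\epsilon$. Hence

$$\frac{\epsilon^2}2\sum_{\text{steps}}\mathbf E(x_i-b_i)^2\le\frac{\ln2}{k_i}+\epsilon T(n+2)\le\frac{\ln2}{k_i}+2\epsilon Tn. \tag{2.3}$$

The relative entropy between two signs with means $\alpha,\beta\in[-\epsilon,\epsilon]$ is at most $(\alpha-\beta)^2/(2(1-\epsilon^2))$. Indeed, it vanishes to first order at $\alpha=\beta$, and its second derivative in $\alpha$ is $1/(1-\alpha^2)$. The chain rule for relative entropy, with (2.3) summed over $i$, now gives (2.2). □

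**Theorem 2.1 :** There are at most $2^\Phi$ aligned vectors, and they can be listed in time $O^*(2^\Phi)$.

**Proof :** Let $x$ be aligned. Let $p$ and $q$ be the probabilities of the output $x$ under $P_x$ and $Q$, respectively. Hoeffding's inequality gives $p\ge1-ne^{-T/2}$. Passing to a single event cannot increase relative entropy, so

$$p\ln(1/q)\le\mathrm{KL}(P_x\,\|\,Q)+\mathrm{Ent}(p), \tag{2.4}$$

where $\mathrm{Ent}(p)=-p\ln p-(1-p)\ln(1-p)$.

Let $\epsilon\to0$ and then $T\to\infty$. By (2.2) and (2.4), every aligned vector is output with probability at least $2^{-\Phi}-o(1)$. These probabilities add up to at most 1, which proves the bound.

For the algorithm take $T=8n$ and $1/(128n^3)<\epsilon\le1/(64n^3)$. The walk then runs in polynomial time. Moreover $2\epsilon Tn^2\le1/4$, $\mathrm{Ent}(p)\le0.01$, and $1/(p(1-\epsilon^2))\le1+1/(10n)$. As $\Phi\le n$,

$$\ln(1/q)\le(\Phi\ln2+0.26)\Big(1+\frac1{10n}\Big)\le(\Phi+1)\ln2.$$

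Run the walk $n2^{\lceil\Phi\rceil+2}$ times and keep the aligned outputs. The probability that some aligned vector is missed is at most $2^ne^{-2n}\le2^{-n}$. □

The next theorem shows that literal repetition of coordinates is the only extremal case.

**Theorem 2.2 :** There are exactly $2^\Phi$ aligned vectors if and only if there are signs $\sigma_1,\dots,\sigma_n$ and a partition of $V$ into blocks such that

$$a_i=\sigma_i\sum_{j\in B}\sigma_je_j\qquad\text{whenever $i$ lies in the block } B. \tag{2.5}$$

**Proof :** Under (2.5), $\Phi$ is the number of blocks, and $x$ is aligned exactly when $x=\pm\sigma$ on each block.

Conversely, suppose the set $S$ of aligned vectors has size $2^\Phi$. Let $X$ be uniform on $S$, and let $Y_t$ be $tX$ plus an independent centered Gaussian vector of covariance $tI$. The identity of [11] states that the entropy of a finitely supported $X$ equals $\frac12\int_0^\infty\mathbf E|X-\mathbf E[X\mid Y_t]|^2dt$. Here $\mathbf E[X\mid Y_t]=g(Y_t)$, where $g(y)=\nabla\ln\sum_{x\in S}e^{\langle x,y\rangle}$. Thus

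$$\Phi\ln2=\frac12\int_0^\infty\mathbf E|X-g(Y_t)|^2dt. \tag{2.6}$$

Put $f(t)=\mathbf E(1-\tanh(t+\sqrt t\,Z))^2$. The same identity for one uniform sign gives $\frac12\int_0^\infty f=\ln2$. Given $X$, the variable $X_i\langle a_i,Y_t\rangle$ is normal with variance $k_it$ and mean at least $k_it$. Therefore

$$\mathbf E(X_i-\tanh\langle a_i,Y_t\rangle)^2\le f(k_it).$$

So the estimator $(\tanh\langle a_i,Y_t\rangle)_i$ has integrated error no larger than that in (2.6). The conditional mean is the unique best estimator, and $Y_t$ has a positive density. By continuity, $g_i(y)=\tanh\langle a_i,y\rangle$ for all $i$ and $y$.

The Jacobian of $g$ is symmetric, so

$$a_{ij}\operatorname{sech}^2\langle a_i,y\rangle=a_{ji}\operatorname{sech}^2\langle a_j,y\rangle\qquad\text{for all }y. \tag{2.7}$$

Taking $y=0$ gives $a_{ij}=a_{ji}$. Also $\mathbf EX=g(0)=0$, and so $a_{ii}=\operatorname{Var}X_i=1$. If $a_{ij}\ne0$, then (2.7) gives $|\langle a_i,y\rangle|=|\langle a_j,y\rangle|$ for all $y$, whence $a_i=\pm a_j$. In turn, $a_i=\pm a_j$ implies $a_{ij}=\pm a_{jj}=\pm1$. Take as blocks the classes of the relation $a_i=\pm a_j$, and on each block let $\sigma$ be one of its vectors $a_i$. This gives (2.5). □

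## 3. Upper Bounds

We now return to graphs. For each vertex $i$ define

$$\mu_i=\frac1{n-1}\sum_{j\ne i}c_{ij},\qquad s_i^2=\sum_{j\ne i}(c_{ij}-\mu_i)^2.$$

Let $w_i$ be the vector whose $i$-th entry is 0 and whose other entries are $c_{ij}-\mu_i$. It has length $s_i$ and is orthogonal to both $e_i$ and $\mathbf 1$.

**Lemma 3.1 :** Every bisection satisfies $D_i+\mu_i=x_i\langle w_i,x\rangle$. Over a uniformly random bisection, $D_i$ has mean $-\mu_i$ and variance $ns_i^2/(n-1)$.

**Proof :** The identity holds because $x_i\sum_{j\ne i}x_j=-1$. The moments follow from $\mathbf E\,x_jx_l=-1/(n-1)$ for $j\ne l$, together with $\langle w_i,\mathbf 1\rangle=0$. □

The *standard score* of the threshold $d_i$ is accordingly

$$z_i=\frac{\max(0,\,d_i+\mu_i)}{s_i\sqrt{n/(n-1)}},$$

with $z_i=0$ if $s_i=0$.

**Theorem 3.1 :** Let $G$ be any edge-weighted graph, let $\mathbf d$ be any thresholds, and let $\Phi$ be given by (1.2). Then $G$ has at most $2^{\Phi-1}$ $\mathbf d$-firm bisections, and they can be listed in time $O^*(2^\Phi)$.

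**Proof :** Let $\lambda_i=(d_i+\mu_i)/s_i^2$ if $z_i>0$, and $\lambda_i=0$ otherwise. Put

$$a_i=\frac{ne_i-\mathbf 1}{n-1}+\lambda_iw_i.$$

The two terms are orthogonal, so

$$k_i=\frac n{n-1}+\lambda_i^2s_i^2=\frac n{n-1}(1+z_i^2). \tag{3.1}$$

Hence $\sum_i1/k_i$ is the quantity (1.2). If $\{x,-x\}$ is a firm bisection, Lemma 3.1 gives

$$x_i\langle a_i,x\rangle=\frac n{n-1}+\lambda_i(D_i+\mu_i)\ge k_i.$$

Thus both $x$ and $-x$ are aligned. Apply Theorem 2.1, and discard the listed vectors that are not firm bisections. □

The bound is attained for every possible positive integer value of $\Phi$ up to $n/2$.

**Theorem 3.2 :** Partition $V$ into $r$ blocks of even size, and choose signs $\sigma_i$ that sum to zero on each block. For $i\ne j$, let $c_{ij}=1+\sigma_i\sigma_j$ if $i$ and $j$ share a block, and $c_{ij}=1$ otherwise. Let $d_i=|B|-2$ for $i$ in the block $B$. Then $\Phi=r$, and there are exactly $2^{r-1}$ $\mathbf d$-firm bisections.

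**Proof :** For $i\in B$ we have $\mu_i=1-1/(n-1)$ and

$$s_i^2=|B|-1-\frac1{n-1}=d_i+\mu_i.$$

By (3.1), $k_i=|B|$, and so $\Phi=r$. Each of the $2^r$ vectors equal to $\pm\sigma$ on every block is balanced and has $D_i=-1+(|B|-1)=d_i$. □

If all blocks have size $k$, then all the scores equal the number $z$ with $n(1+z^2)/(n-1)=k$. This is the case of equality stated in the abstract. For example, $k=2$ gives the complete graph with a perfect matching removed. Its $2^{n/2-1}$ firm bisections are those that separate every matched pair.

We next drop the requirement of balance. Let $c_i$ be the $i$-th row of $C$.

**Theorem 3.3 :** Suppose that $c_i\ne0$ and $d_i>0$ for all $i$. Put $h_i=d_i/|c_i|$ and $\Phi'=\sum_i1/(1+h_i^2)$. There are at most $2^{\Phi'}$ $\mathbf d$-firm sign vectors, and they can be listed in time $O^*(2^{\Phi'})$. Equality holds if and only if there are signs $\sigma_i$, a partition of $V$ into blocks, and numbers $\omega_B>0$ such that

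(1) $c_{ij}=\omega_B\sigma_i\sigma_j$ for distinct $i,j$ in a block $B$, and $c_{ij}=0$ between blocks;

(2) $d_i=\omega_B(|B|-1)$ for $i\in B$.

**Proof :** Take $a_i=e_i+(d_i/|c_i|^2)c_i$. Then $k_i=1+h_i^2$, and a vector is aligned exactly when it is firm. Theorem 2.1 gives the bound and the algorithm.

Condition (2.5) says that $c_{ij}=(|c_i|^2/d_i)\sigma_i\sigma_j$ within blocks and $c_{ij}=0$ between them. By symmetry of $C$, the factor $|c_i|^2/d_i$ has a common value $\omega_B$ on each block. Then $|c_i|^2=\omega_B^2(|B|-1)$, which gives (2). Conversely, (1) and (2) imply (2.5). □

The bound itself does not use the symmetry of $C$. Thus a network of $n$ threshold neurons with zero thresholds, no self-connections, and non-zero weight vectors has at most $2^{n/(1+\kappa^2)}$ states of stability at least $\kappa>0$ in the sense of Gardner [12]. For unit weights we obtain the following.

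**Corollary 3.1 :** Let $G$ have unit edge-weights and no isolated vertex, and let $h>0$. At most $2^{n/(1+h^2)}$ sign vectors satisfy

$$D_i\ge h\sqrt{\deg(i)}\qquad\text{for all }i. \tag{3.2}$$

Equality holds if and only if $h^2$ is an integer and $G$ is a disjoint union of cliques on $h^2+1$ vertices.

These vectors can be listed in time $O^*(2^{n/(1+h^2)})$, since rounding the thresholds up to integers can only decrease $\Phi'$. On regular graphs, (3.2) is the $h$-stability condition of [4].

## 4. Exact Algorithms for GB and Related Problems

In this section we apply the listing algorithm, beginning with the setting of [1].

**Theorem 4.1 :** Let the weights lie in $[0,M]$, let $d>0$ be given, and put

$$\Phi_0=\frac{n^2M^2}{nM^2+4d^2}.$$

There are at most $2^{\Phi_0-1}$ $d$-firm bisections, and they can be listed in time $O^*(2^{\Phi_0})$. If some optimal bisection is $d$-firm, then GB can be solved in this time by a randomized algorithm.

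**Proof :** If some $s_i$ is zero, then $D_i=-\mu_i\le0$ in every bisection, and none is firm. Otherwise, since $\mu_i\ge0$ and $s_i^2\le nM^2/4$, equation (3.1) gives $k_i\ge1+4d^2/(nM^2)$. Apply Theorem 3.1. For GB, return the cheapest bisection in the list. □

The condition of [1] requires a margin of about $nM/4$. Table 4.1 shows what smaller margins still provide. In its first row the sampling bound is only $2^{O(\log^2n)}$.

**Table 4.1 : Time to list all $d$-firm bisections.**

| Margin $d$ | Time |
|---|---|
| $\Omega(nM/\sqrt{\log n})$ | polynomial |
| $Mn^\alpha$, with $1/2<\alpha<1$ | $O^*(2^{n^{2-2\alpha}/4})$ |
| $hM\sqrt n$, with $h>0$ | $O^*(2^{n/(1+4h^2)})$ |

Theorem 3.3 also improves two results about cuts.

**Corollary 4.1 :** Let the weights be non-negative, with row sums $\rho_i>0$ and $c_{ij}\le K\rho_i/n$. For $\alpha>0$, at most $2^{K/\alpha^2-1}$ cuts satisfy $E_i-I_i\ge\alpha\rho_i$ for all $i$. They can be listed in time $O^*(2^{K/\alpha^2})$.

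**Proof :** Apply Theorem 3.3 to $-C$. Since $|c_i|^2\le K\rho_i^2/n$, we have $h_i^2\ge\alpha^2n/K$. Each cut corresponds to two sign vectors. □

These are the locally stable cuts of a dense instance, for which [5] gives the bound $n^{O(K^2/\alpha^2)}$.

**Corollary 4.2 :** In an unweighted graph of minimum degree $\delta\ge4$, all cuts whose edges form a matching can be listed in time $O^*(2^{n/(\delta-3)})$.

**Proof :** Such a cut has $D_i\ge\deg(i)-2$. With these thresholds, $1+h_i^2=\deg(i)-3+4/\deg(i)>\delta-3$. □

The deterministic algorithm of Chen et al. [13] for finding one such cut takes time $2^{O(n\log\delta/\delta)}$. Corollary 4.2 removes the factor $\log\delta$ from the exponent, at the price of randomization.

## 5. Lower Bounds

By Theorem 3.2, the listing time is optimal up to a polynomial factor, because the list can be that long. We now show that deciding whether one firm bisection exists is no easier, in two precise senses. All graphs in this section have unit edge-weights, and all algorithms may be randomized with bounded error.

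The Exponential Time Hypothesis (ETH) asserts that, for some $\theta>0$, 3-SAT on $N$ variables cannot be solved in time $O^*(2^{\theta N})$. The strong version (SETH) asserts that no $\theta<1$ allows $r$-SAT to be solved in time $O^*(2^{\theta N})$ for every $r$. By a deterministic reduction of Cygan et al. [14], SETH implies the same assertion for $r$-Hitting Set. In that problem we are given non-empty subsets of size at most $r$ of an $N$-element set, and we ask whether some $t$ elements meet them all.

**Lemma 5.1 :** Suppose each vertex of a clique has at most $m$ neighbors outside it. If a sign vector splits the clique, then some vertex of the clique has margin less than $m$.

**Proof :** Take a vertex in a smallest part of the split. The clique contributes at most $-1$ to its margin. □

**Theorem 5.1 :** Assume SETH, and let $0<\eta<1$. No algorithm can decide in time $O^*(2^{(1-\eta)n/(1+h^2)})$, given a graph without isolated vertices and a positive integer $h$, whether some bisection satisfies (3.2).

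**Proof :** Suppose such an algorithm exists. Fix $0<\theta<1$ with $(1-\eta)(1+\theta)(1+2\theta)<1$. Consider an instance of $r$-Hitting Set with $m$ sets. If $|N-2t|>\theta N$, try all $\binom Nt\le2^Ne^{-\theta^2N/2}$ candidates. Otherwise, add as few unused elements as possible so that their new number $N'$ satisfies $p=N'-2t\ge1$. Then $N'+p\le(1+2\theta)N+2$.

Let $h$ be the least integer with $h^2\ge(5m+4r)/\theta$, and put $k=h^2+5m+4r$. Take disjoint cliques $Q_1,\dots,Q_{N'}$ of size $k$ and a clique $R$ of size $pk-m$.

For each set $F$, of size $f$, let $g$ be the least positive integer with $g-2f+2\ge h\sqrt g$. Since $f\ge1$, we have $g\ge h^2>2f$. Since $h\sqrt g\le(h^2+g)/2$, we have $g\le h^2+4r\le|R|$. Minimality of $g$ gives

$$0<g-2f<h\sqrt g\le g-2f+2. \tag{5.1}$$

Add a vertex $v_F$ adjacent to $g-f$ vertices of $R$ and to one vertex of $Q_j$ for each $j\in F$. The graph has $n=(N'+p)k=2(t+p)k$ vertices.

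Every clique vertex has degree at least $h^2+4m$ and at most $m$ neighbors outside its clique. If its clique is not split, its margin is at least $\deg-2m\ge(h^2+\deg)/2\ge h\sqrt{\deg}$. Conversely, since $m<h^2$, Lemma 5.1 shows that (3.2) forbids splitting any clique.

We may therefore suppose that no clique is split and that $R$ is positive. Let $J$ be the set of $j$ for which $Q_j$ is positive. The signs of the neighbors of $v_F$ sum to $g-2f+2|F\cap J|$. By (5.1), $v_F$ satisfies (3.2) exactly when it is positive and $J$ meets $F$. The positive side then has $(p+|J|)k$ vertices, which is $n/2$ exactly when $|J|=t$. So the required bisection exists if and only if the hitting set does.

Finally, $n$ is polynomial in the size of the instance, and $n/(1+h^2)\le(1+\theta)\big((1+2\theta)N+2\big)$. In both cases we have solved $r$-Hitting Set with an exponential base less than 2 and independent of $r$. This contradicts SETH. □

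To locate the limit of polynomial time, we need matrices with bounded entries and exponentially many firm vectors. The next lemma is in the spirit of the first-moment calculations in [3, 4, 15], and we include a short proof.

**Lemma 5.2 :** There are constants $\kappa,\gamma>0$ such that, for all large $m$, one can sample in polynomial time a symmetric $m\times m$ matrix $H$ with zero diagonal and entries in $\{0,\pm1\}$ that has the following property. With probability at least $2^{-m}$, the set

$$S(H)=\{x\in\{-1,1\}^m: x_i(Hx)_i\ge\kappa\sqrt m\ \text{ for all }i\}$$

has at least $2^{\gamma m}$ elements.

**Proof :** Let $0<\epsilon\le1/4$ and $c\ge0$ be rational constants, to be chosen later. Split the indices into a set $B$ of size $b=\lceil m/(1+\epsilon)\rceil$ and a set $A$ of size $a=m-b\le\epsilon b$. Let $H$ vanish on $A\times A$ and on the diagonal. Let its other entries be uniform signs, independent apart from symmetry.

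Let $\mathcal A$ and $\mathcal B$ be the events that all rows indexed by $A$ and by $B$, respectively, have sum at least $c\sqrt b$. The matrix $(x_iH_{ij}x_j)$ has the same law as $H$ for every $x$. So the expected number of $x$ with $x_i(Hx)_i\ge c\sqrt b$ for all $i$ is $2^m\Pr(\mathcal A\cap\mathcal B)$.

Let $\Psi$ be the standard normal distribution function, and let $\nu(c)=\mathbf E[Z\mid Z\ge c]$. The rows indexed by $A$ are independent, so $\Pr(\mathcal A)=(\Psi(-c)+o(1))^a$. Given $\mathcal A$ they remain independent, and by symmetry each of their entries in $B$ has mean $(\nu(c)+o(1))/\sqrt b$. For $j\in B$ put $U_j=b^{-1/2}\sum_{i\in A}H_{ij}$. Given $\mathcal A$, this variable has bounded fourth moment and converges in law to $\epsilon\nu(c)+\sqrt\epsilon\,Z$. Also $|U_j|\le\sqrt b/4$.

Let $\Psi_b(u)$ be the probability that a sum of $b-1$ uniform signs is at least $-u\sqrt b$. By Harris's inequality [16], increasing events in independent variables are positively correlated. We apply this to the entries in $B\times B$, and then apply Jensen's inequality, to get

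$$\Pr(\mathcal B\mid\mathcal A)\ge\mathbf E\Big[\prod_{j\in B}\Psi_b(U_j-c)\,\Big|\,\mathcal A\Big]\ge\exp\Big(\sum_{j\in B}\mathbf E[\ln\Psi_b(U_j-c)\mid\mathcal A]\Big).$$

Now $\Psi_b\to\Psi$ uniformly, and the usual lower bound for binomial tails gives $|\ln\Psi_b(u)|=O(1+u^2)$ for $|u|\le\sqrt b/3$. The logarithms are therefore uniformly integrable, and

$$\liminf_{m\to\infty}\frac1b\ln\big(2^m\Pr(\mathcal A\cap\mathcal B)\big)\ge\epsilon\ln\big(2\Psi(-c)\big)+\mathbf E\ln\Big(2\Psi\big(\epsilon\nu(c)+\sqrt\epsilon\,Z-c\big)\Big). \tag{5.2}$$

With $\nu=\nu(0)=\sqrt{2/\pi}$ we have $\ln(2\Psi(u))=\nu u-\nu^2u^2/2+O(|u|^3)$ on the whole line. At $c=0$ the right side of (5.2) is thus $\epsilon/\pi+O(\epsilon^{3/2})$. Fix $\epsilon$ so that this is positive. By continuity, fix $c>0$ so that it stays positive.

With $\kappa=c/2$, it follows that $\mathbf E|S(H)|\ge2^{\gamma m+1}$ for some $\gamma>0$ and all large $m$. Since $|S(H)|\le2^m$, the lemma follows. □

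From $H$ and a positive integer $t$ we form a graph $G(H,t)$ on $2mt$ vertices. It has classes $V_i^+$ and $V_i^-$ of size $t$ for each $i$, and $V_i^\sigma$ is completely joined to $V_j^\tau$ when $H_{ij}=\sigma\tau$. Given $x$, place $V_i^\sigma$ on the side $\sigma x_i$. The result is a bisection in which each vertex of $V_i^\sigma$ has margin $t\,x_i(Hx)_i$. Hence every $x\in S(H)$ gives a $\kappa t\sqrt m$-firm bisection.

**Theorem 5.2 :** Consider the problem of deciding whether a graph with unit edge-weights has a $d$-firm bisection.

(1) For every constant $K$, it has a randomized polynomial-time algorithm on inputs with $d\ge n/(K\sqrt{\log n})$.

(2) Assume ETH, and let $\omega(n)\to\infty$. It has no such algorithm on inputs with $d\ge n/(\omega(n)\sqrt{\log n})$.

**Proof :** Part (1) follows from Theorem 4.1. For (2), suppose the algorithm exists. Fix a positive integer $p$, and take a 3-SAT formula with $N$ variables and $J=O(N^3)$ clauses, where $N$ is large.

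A set of coordinates is *shattered* by $S$ if every sign pattern on it extends to a member of $S$. By the Sauer–Shelah lemma [17], a set $S\subseteq\{-1,1\}^m$ with more than $\sum_{i<s}\binom mi$ elements shatters some $s$ coordinates. So there is an absolute constant $\beta>0$ such that $|S|\ge2^{\gamma m}$ guarantees $\lceil\beta m\rceil$ shattered coordinates.

Put $m=\lceil N/(\beta p)\rceil$, and sample $2^{m+3}$ matrices from Lemma 5.2. With probability greater than $0.99$, exhaustive search finds among them a matrix $H$ and a set of at least $N/p$ coordinates shattered by $S(H)$. This takes time $2^{O(m)}$.

Let $t=2^m$ and $d=\lfloor\kappa t\sqrt m/2\rfloor$. For large $N$ we have $d\ge N+J\ge2$. Take $p$ disjoint copies of $G(H,t)$, with $n_0=2pmt\ge4d$ vertices in all. Assign each variable to its own shattered coordinate $i$ in one of the copies. Represent its two literals by one vertex of $V_i^+$ and one vertex of $V_i^-$. Then add the following:

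(a) a clique $R$ of size $n_0+N$ and a clique $R'$ of size $n_0+J$;

(b) for each clause with $f$ literals, a vertex adjacent to those literals and to $d+f-2$ vertices of $R$;

(c) for each variable, a vertex adjacent to its two literals and to $d$ vertices of $R'$.

The graph has $n=3n_0+2(N+J)$ vertices.

Suppose the formula has a satisfying assignment. By shattering, each copy of $G(H,t)$ has a $2d$-firm bisection in which the true literals are positive and the false ones negative. Make $R$ and the vertices (b) positive, and make $R'$ and the vertices (c) negative. This is a bisection. A vertex in a copy loses at most $N+J\le d$ from its margin. Clique vertices have margin at least $n_0-1\ge d$, and the vertices (b) and (c) have margin at least $d$. So the bisection is $d$-firm.

Conversely, take a $d$-firm bisection. By Lemma 5.1, neither $R$ nor $R'$ is split. They lie on opposite sides because $|R|+|R'|>n/2$, and we may suppose that $R$ is positive. If all the literals of some clause were negative, its vertex would have margin $\pm(d-2)<d$. The same would hold for the vertex of a variable whose two literals were both positive. Thus the positive literals are consistent and meet every clause, and the formula is satisfiable.

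Finally, $n=O(pmt)$ and $m\le\log_2n$, so $n/d=O(p\sqrt{\log n})$. For large $N$ the supposed algorithm therefore applies. The total time is $O^*(2^{O(m)})=O^*(2^{O(N/p)})$, where the constant in the exponent does not depend on $p$. As $p$ is arbitrary, this contradicts ETH. □

## 6. Conclusions

We have described what replaces the uniqueness condition of [1] when the margins are too small for it to apply. A vertex whose prescribed margin has standard score $z$ contributes about $1/(1+z^2)$ to the binary logarithm of the bound on the number of firm bisections. The bound holds for every weighted graph, and it is attained by the graphs of Theorem 3.2. The random walk that proves it also lists the bisections. In Section 5 we showed, under the randomized SETH and ETH respectively, that neither the constant in the exponent $n/(1+h^2)$ nor the polynomial-time range $d=\Omega(n/\sqrt{\log n})$ can be improved for the existence problem.

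Three questions are left open. We do not know the exact maximum for a common score $z$ other than those in Theorem 3.2. We do not know whether the walk can be derandomized without increasing the exponent. Lastly, our lower bounds concern the existence of a firm bisection, and they do not exclude a faster algorithm for GB when an optimal bisection is promised to be firm.
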